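# When can a linear CATE learner be both rate-optimal and safe for decision-making?

Claude

*Autonomous unpublished manuscript*

## Abstract

Treatment decisions are often made by thresholding an estimate of the conditional average treatment effect (CATE). We ask whether an estimator that is minimax rate-optimal for $s$-Hölder CATEs can also be *safe*: uniformly over all bounded CATEs, its policy is asymptotically no worse than treating nobody. We answer this for two-stage learners whose second stage is a linear smoother that concentrates around its mean, with covariates uniform on $[0,1]^d$. The two goals are compatible **if and only if $s\le1$, or $s\le2$ and $d\le3$**. Otherwise, every rate-optimal learner of this kind has worst-case harm bounded away from zero, and no vanishing retargeting of the estimate repairs it.

We also determine the price of keeping harm, retargeting and fluctuations below $\varepsilon$, when the sample size exceeds a fixed power of $1/\varepsilon$. For $s\ge2$, the effective sample size is divided by $\varepsilon^{-\kappa+o(1)}$, where $\kappa=\max\{d/2,d-2\}-d/s$. For $d=4$ and $1<s\le2$, the factor has order $\log(1/\varepsilon)$. For $d\ge5$ and $1<s<2$ it is polynomial, and we leave its exponent open.

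## 1 Introduction

A CATE estimate usually has two uses. It describes how much each individual gains from treatment, and its sign decides who is treated. Estimators are designed for the first use and are called optimal when they attain the minimax rate over a smoothness class.

Frauen et al. [1] argue that estimators which are optimal in this sense can make poor decisions under misspecification. Their evidence concerns population least squares over a fixed model class, and their remedy is to retarget the estimate at a small cost in accuracy. It remains unclear whether the conflict reflects a poor choice of second stage or is *forced by optimality itself*.

In this paper, we settle this for linear smoothers that concentrate around their mean. Linear smoothers are the second stages on which much of the theory of the DR-learner rests [3, 8]. They include series estimators, local polynomials, smoothing splines and kernel ridge regression with prespecified tuning. We ask very little of the resulting policy: when the smoothness assumption fails, it should do no worse than treating nobody.

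**Intuition:** *Why does dimension four matter?* A safe smoother must behave like an average of the CATE along the path of a Markov process. Accuracy beyond $s=1$ forces this process to have almost no drift. A driftless process that stays within one bandwidth of its start cannot cross fine stripes quickly. Hence an oscillation $N$ times finer than the bandwidth keeps a fraction of order at least $N^{-2}$ of its amplitude. Noise passes through in the same way. The variance therefore contains the factor $\int_{|\xi|\ge1}|\xi|^{-4}\,d\xi$, which diverges exactly when $d\ge4$.

Our **contributions**, for concentrated linear learners with uniform covariates, are: (i) We find all pairs $(s,d)$ for which rate-optimality and safety are compatible. (ii) We prove matching bounds, up to subpolynomial factors, on the large-sample price of safety, except when $d\ge5$ and $1<s<2$. (iii) In the compatible range, we give a learner that attains both goals by plain thresholding. It also handles estimated nuisance functions and an unknown covariate density that is bounded above and below.

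## 2 Related work

**CATE estimation.** With sufficiently accurate nuisance estimates, the DR-learner with a linear second stage attains the regression rate $n^{-2s/(2s+d)}$ [3, 4]. Minimax rates with rough nuisances are studied in [5, 6]. Our lower bounds hold even with known nuisances.

**Off-policy learning.** Direct policy learning has small regret against a fixed policy class without any smoothness of the CATE [10, 11]. Safety is the weakest guarantee of this type, because its benchmark is a single policy. Omnipredictors [12, 13] combine such guarantees with squared-error guarantees, using nonlinear algorithms.

**CATE estimation vs. decision-making.** The two tasks are contrasted in [1, 2]. When the smoothness assumption holds, thresholded smoothers can be minimax optimal for decisions [7, 8, 9]. We study what the same estimators do when it fails.

**Limits of linear smoothers.** Linear smoothers are suboptimal over total variation classes [14]. We work over Hölder classes, where they are optimal, so that any loss is due to safety.

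Two earlier results are closest to our thresholds. First, positive linear operators saturate at order two [15]. This is the idea behind the barrier $s\le2$, but it does not depend on dimension. Second, Green et al. [16] meet the critical dimension four in upper bounds for one estimator, Laplacian smoothing. We show that it constrains every safe linear learner.

Our proofs borrow from potential theory. Hunt [17] showed that kernels satisfying the complete maximum principle come from Markov processes, and we develop a quantitative analogue of that idea. Our upper bounds use the Markov property of Dirichlet forms [18].

**Research gap:** To our knowledge, no earlier work shows that minimax optimality forces harmful decisions, or determines the cost of avoiding them.

## 3 Problem setup

### 3.1 Setting

**Data.** We observe $n$ i.i.d. copies of covariates $X\in[0,1]^d$, a treatment $A\in\{0,1\}$ and an outcome $Y$. Under consistency, overlap and ignorability, the CATE is $\tau=\mu_1-\mu_0$, where $\mu_a(x)=\mathbb E[Y\mid X=x,A=a]$. With propensity score $\pi_b$, the second stage regresses the pseudo-outcome
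$$\Gamma=\mu_1(X)-\mu_0(X)+\frac{(A-\pi_b(X))(Y-\mu_A(X))}{\pi_b(X)(1-\pi_b(X))}$$
on $X$. It satisfies $\mathbb E[\Gamma\mid X]=\tau(X)$.

**Models.** Let $\mathcal P$ contain all laws of $(X,\Gamma)$ with $X$ uniform, $|\tau|\le1$ and $|\Gamma|\le2$. Each arises from a randomized trial with $\pi_b=1/2$ and $Y=(2A-1)\Gamma/2$.

Let $\mathcal P_s\subset\mathcal P$ impose $\|\tau\|_{C^s}\le1$. This norm bounds the derivatives up to order $k=\lceil s\rceil-1$ and the $(s-k)$-Hölder constants of those of order $k$.

**Notation.** Norms and unmarked integrals refer to Lebesgue measure on the cube. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $s$ and $d$, unless stated otherwise.

### 3.2 Mathematical preliminaries

**Policy value.** The value of a policy $\pi$, relative to treating nobody, is $V(\pi)=\mathbb E_X[\tau(X)\pi(X)]$. A negative value is *harm*.

**Linear learners.** A linear learner has the form
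$$\hat\tau(x)=\sum_{i=1}^nW_i(x;X_1,\dots,X_n)\,\Gamma_i$$
with arbitrary measurable weights. We assume no locality, symmetry or sign condition. Its estimation risk is
$$\mathrm{PEHE}(\hat\tau)=\sup_{\mathcal P_s}\mathbb E\|\hat\tau-\tau\|_2^2 .$$

A sequence of learners is *rate-optimal* if $\mathrm{PEHE}=O(n^{-2s/(2s+d)})$, with any constant. It is *concentrated* if $\sup_{\mathcal P}\mathbb E\|\hat\tau-\mathbb E\hat\tau\|_1\to0$. For weights of the form $W_i=k_n(x,X_i)/n$, rate-optimality implies concentration, because the integrated variance is at most $4\iint k_n^2/n\le4\,\mathrm{PEHE}$.

To accommodate retargeting in the spirit of [1], we let decisions use a modified score.

**Definition 3.1.** A linear learner $\hat\tau$ is *$\varepsilon$-safe* if there is a score $\tilde g$ such that, under every law in $\mathcal P$,
$$\mathbb E\,V(\mathbf 1\{\tilde g>0\})\ge-\varepsilon
\qquad\text{and}\qquad
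\mathbb E\|\tilde g-\hat\tau\|_1+\mathbb E\|\hat\tau-\mathbb E\hat\tau\|_1\le\varepsilon .$$
The score may be randomized and may depend on the data in any way.

The *price of safety* $\rho=\rho(n,\varepsilon)$ is defined by
$$\inf_{\hat\tau\ \text{linear and }\varepsilon\text{-safe}}\mathrm{PEHE}(\hat\tau)=(\rho/n)^{2s/(2s+d)} .$$
Thus safety reduces the effective sample size to $n/\rho$.

### 3.3 Research questions

> ① *For which $s$ and $d$ can a rate-optimal linear learner be thresholded without harm?*

> ② *When it cannot, how much accuracy does safety cost?*

## 4 The price of safe decision-making

### 4.1 Optimal estimation can force harmful decisions

Define
$$s^*(d)=\begin{cases}2,&d\le3,\\ 1,&d\ge4.\end{cases}$$

**Theorem 4.1 (Dichotomy).** *Fix $s>0$ and $d\ge1$.*

*(a) If $s\le s^*(d)$, some concentrated, rate-optimal sequence of linear learners satisfies*
$$\inf_{\mathcal P}\mathbb E\,V(\mathbf 1\{\hat\tau_n>0\})\to0 .$$

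*(b) If $s>s^*(d)$, every concentrated, rate-optimal sequence of linear learners satisfies*
$$\limsup_{n\to\infty}\ \inf_{\mathcal P}\mathbb E\,V(\mathbf 1\{\hat\tau_n>0\})<0 .$$
*The same holds when decisions use any scores $\tilde g_n$ with $\sup_{\mathcal P}\mathbb E\|\tilde g_n-\hat\tau_n\|_1\to0$.*

*Proof.* See Appendix A.7.

**Interpretation.** This answers ①. With four covariates, a concentrated linear learner that fully exploits any smoothness beyond Lipschitz is worse than doing nothing, by a fixed amount, for some bounded CATE. That CATE may depend on $n$.

Negative weights do not explain this. In the notation of Section 4.3, the multipliers $e^{-h^2\Lambda_k}$ define a nonnegative heat kernel [18]. By the calculations in Appendix A.5, it is rate-optimal for $s\le2$ in every dimension. Part (b) applies to it nonetheless.

### 4.2 The trade-off between accuracy and safety

**Theorem 4.2 (Price of safety).** *Fix $s>0$ and $d\ge1$. There are constants $C_0,c_0>0$ such that the following hold as $\varepsilon\to0$, uniformly over $n\ge\varepsilon^{-C_0}$.*

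| | Range | Price |
|---|---|---|
| (a) | $s\le s^*(d)$ | $\rho\asymp1$ |
| (b) | $d=4,\ 1<s\le2$ | $\rho\asymp\log(1/\varepsilon)$ |
| (c) | $s\ge2$, any $d$ | $\rho=\varepsilon^{-\kappa+o(1)}$, with $\kappa=\max\{d/2,\,d-2\}-d/s$ |
| (d) | $d\ge5,\ 1<s<2$ | $\varepsilon^{-c_0}\lesssim\rho\lesssim\varepsilon^{-(d-4)/2}$ |

*Proof.* See Appendices A.1–A.7.

**Interpretation.** This answers ②, apart from the exponent in (d). For $s\ge2$,
$$\kappa=d\Big(\frac12-\frac1s\Big)+\frac{(d-4)_+}{2}.$$
The first term is the cost of nearly nonnegative weights. The second is the cost of retaining fine oscillations. For example, with $s=2$ and $d=10$ the price is $\varepsilon^{-3+o(1)}$.

Polynomially small harm changes the estimation rate. For $s\ge2$ and $0<\gamma\le1/C_0$, the best PEHE among $n^{-\gamma}$-safe linear learners is
$$n^{-(1-\kappa\gamma)\frac{2s}{2s+d}+o(1)} .$$

### 4.3 Learning algorithms

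**A retargeted series learner.** Let $\phi_k$, $k\in\mathbb N_0^d$, be the orthonormal tensor Legendre basis on the cube. Put
$$\Lambda_k=\sum_{l=1}^dk_l(k_l+1),\qquad r_k=\frac1{1+h^2\Lambda_k},\qquad \hat c_k=\frac1n\sum_i\Gamma_i\phi_k(X_i).$$
With $U$ uniform on $[0,\varepsilon]$ and independent of the data, define
$$\hat\tau=\sum_{h^2\Lambda_k\le\varepsilon}\hat c_k\phi_k+\sum_{\varepsilon<h^2\Lambda_k\le1/\varepsilon}r_k\hat c_k\phi_k,
\qquad
\tilde g=\sum_{h^2\Lambda_k\le\varepsilon^{-2}}r_k\hat c_k\phi_k-U. \tag{1}$$
For suitable $h$, this learner attains the upper bounds in Theorem 4.2(b)–(d).

**A learner that needs no retargeting.** Suppose $s\le s^*(d)$. Set $h=n^{-1/(2s+d)}$ and $m=\lceil h^{-\max(s,1)}\rceil$. Then $m^d/n$ tends to zero polynomially.

Divide the cube into $m^d$ equal cells and join cells that share a face. An edge between layers $k$ and $k+1$ of a coordinate gets weight $\omega=k(m-k)$. Let $\hat\tau$ minimize, over cellwise constant $g$,
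$$\frac1n\sum_i(\Gamma_i-g(X_i))^2+\frac{h^2}{m^d}\sum_{\text{edges }\{j,j'\}}\omega_{jj'}(g_j-g_{j'})^2. \tag{2}$$

### 4.4 Estimated nuisance functions

The learner (2) competes with many policies besides treating nobody. Let $\Pi_S$ contain the indicators of Borel sets $G\subset\mathbb R^d$ such that, for every $r>0$, the points of the cube within distance $r$ of $\partial G$ have volume at most $Sr$. For suitable $S$, this includes all linear rules and all trees of a given size. Constant policies have $S=0$.

**Proposition 4.3 (Error rates).** *Let $s\le s^*(d)$ and $|\tau|\le1$. Suppose that $X$ has a density bounded above and away from zero. Compute $\Gamma$ with nuisance functions fitted on an independent sample, and suppose it is bounded. Write $\beta(x)=\mathbb E[\Gamma\mid X=x]-\tau(x)$. Conditionally on the nuisance fit, the learner (2) satisfies*
$$\sup_{\pi\in\Pi_S}V(\pi)-\mathbb E\,V(\mathbf 1\{\hat\tau>0\})\lesssim Sh+\sqrt{m^d/n}+\|\beta\|_2 .$$
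*If also $\|\tau\|_{C^s}\le1$, then*
$$\mathbb E\|\hat\tau-\tau\|_2^2\lesssim n^{-2s/(2s+d)}+\|\beta\|_2^2 .$$
*The constants also depend on the bounds for the density and for $\Gamma$. In the model $\mathcal P$, the learner is $O(\sqrt{m^d/n})$-safe with $\tilde g=\hat\tau$.*

*Proof.* See Appendix A.6.

Both bounds are doubly robust, since
$$\beta=(\hat\pi_b-\pi_b)\Big(\frac{\hat\mu_1-\mu_1}{\hat\pi_b}+\frac{\hat\mu_0-\mu_0}{1-\hat\pi_b}\Big).$$

## 5 Discussion

For concentrated linear second stages, the conflict between estimation and decision-making cannot be removed by a better choice of kernel, basis or quadratic penalty once $s>s^*(d)$.

**Limitations:** The lower bounds concern linear learners and scores close to them. They do not cover outcome-dependent tuning, trained neural networks, or a rule that tests its policy on held-out data and falls back to a default. Harm is measured in the worst case over bounded CATEs. The exponent in Theorem 4.2(d) is not determined.

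**Future work:** Natural next steps are to find that exponent and to extend the trade-off to tolerances below $n^{-1/C_0}$.

**Conclusion:** Above the threshold, such a learner can be made safe only by giving up the minimax rate or by retargeting whose worst-case size does not vanish.

## Appendix A: Proofs

Throughout, $\varepsilon$ is sufficiently small and $\ell=\log(1/\varepsilon)$. We write $O_1(\delta)$ for a function whose $L^1$ norm is $O(\delta)$.

### A.1 Reduction to an operator

Fix an $\varepsilon$-safe linear learner with PEHE equal to $b^2$. We must bound $\rho'=nb^{2+d/s}$ from below. If $b>\varepsilon$ and $C_0$ is large, then $\rho'\ge\varepsilon^{-d}$, which suffices. So assume $b\le\varepsilon$.

The mean of the learner is $T_0\tau$, where $T_0$ has kernel
$$k(x,y)=\sum_i\mathbb E[W_i(x)\mid X_i=y].$$
Taking $\Gamma$ to be an independent random sign shows that $\int\mathbb E\sum_iW_i^2\le b^2$. By Cauchy–Schwarz, $\iint k^2\le nb^2$. By Jensen's inequality, $\|T_0f-f\|_2\le b\|f\|_{C^s}$. In particular, $b>0$.

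Define $Tf=T_0f+(1-T_01)\int f$. Then $T1=1$, the Hilbert–Schmidt norm of $T$ is at most $2\sqrt n\,b$, and $\|Tf-T_0f\|_2\le b\|f\|_\infty$.

For every bounded real $f$, there is a function $p$ with values in $[0,1]$ such that
$$\int fp\ge-\varepsilon\|f\|_\infty,\qquad \int\big((Tf)_+-p\,Tf\big)\le2\varepsilon\|f\|_\infty. \tag{3}$$
To see this, take $\Gamma=f(X)/\|f\|_\infty$ and $p(x)=\mathbb P(\tilde g(x)>0)$. Then apply Definition 3.1 and the inequality $u_+-u\mathbf 1\{\tilde g>0\}\le|u-\tilde g|$.

Put $h=b^{1/s}$ and $e_\xi(x)=\exp(i\xi\cdot x/h)$ for $\xi\in\mathbb R^d$. The real and imaginary parts of $e_\xi$ have Hölder norm $O(1+|\xi/h|^s)$, so
$$\|Te_\xi-e_\xi\|_1\lesssim|\xi|^s+\varepsilon. \tag{4}$$
Plancherel's theorem, applied to each row of the kernel of $T$, gives
$$\int_{\mathbb R^d}\|Te_\xi\|_1^2\,d\xi\le\int_{\mathbb R^d}\|Te_\xi\|_2^2\,d\xi\lesssim h^dnb^2=\rho'. \tag{5}$$
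By (4), $\|Te_\xi\|_1\ge1/2$ on a ball of constant radius. Hence $\rho'\gtrsim1$. The other lower bounds follow by showing that $T$ cannot damp high frequencies too strongly.

### A.2 Approximate Markov resolvents

If $T$ were $(I-\mathcal G)^{-1}$ for a Markov generator $\mathcal G$, the operators $(I-\mathcal G/\lambda)^{-1}$ would be Markov kernels. We construct nonlinear substitutes from (3).

**Lemma A.1.** *For each $\lambda\ge2$ there is a map $Q_\lambda$ on bounded real functions, with $\|Q_\lambda\psi\|_\infty\le2\|\psi\|_\infty$, such that the following hold for inputs bounded by $a$.*

*(i) For a bounded number of terms with bounded coefficients,*
$$\int\Big(\sum_jc_jQ_\lambda\psi_j\Big)_+\le2\int\Big(\sum_jc_j\psi_j\Big)_++O(a\varepsilon\lambda).$$

*(ii) We have*
$$\|Q_\lambda\psi-\psi\|_1\lesssim\|T\psi-\psi\|_1+a\varepsilon\lambda,\qquad \|Q_\lambda\psi\|_1\lesssim\lambda\|T\psi\|_1+a\varepsilon\lambda .$$

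*(iii) If $\nu\ge2$ and $w=Q_\nu\psi$, then*
$$\lambda(w-Q_\lambda w)=\nu Q_\lambda(\psi-w)+O_1\big(a\varepsilon\max(\lambda,\nu)^2\big).$$

*(iv) Let $\|u\|_\infty\lesssim1$. Let $G$ be convex, bounded by $a$ and $a$-Lipschitz on an interval of length $O(1)$ containing the ranges of $u$ and $Q_\lambda u$. Then*
$$Q_\lambda G(u)\ge G(Q_\lambda u)+O_1(a\varepsilon\lambda\ell).$$

By (i) and (ii), up to errors $O_1(a\varepsilon\lambda)$, the map $Q_\lambda$ is linear, order preserving and $L^1$-bounded, and it fixes constants. We use these facts freely below. On complex functions, $Q_\lambda$ acts on real and imaginary parts separately.

*Proof.* Let $f,w$ be bounded, and take $p$ from (3) for $f$. The function $u\mapsto u_+-pu$ is nonnegative, 1-Lipschitz and at most $|u|$. Hence
$$w_+-pw\le(Tf)_+-p\,Tf+\min\{\|w\|_\infty,|Tf-w|\}.$$
Integrating $p$ against $(1-1/\lambda)w+f/\lambda$ and using (3) gives
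$$\int w_+\le2\int\Big(w+\frac{f-w}\lambda\Big)_++O(\varepsilon\|f\|_\infty)+\int\min\{\|w\|_\infty,|Tf-w|\}. \tag{6}$$

*Construction.* Let $\|\psi\|_\infty=1$, and let $\mathrm{clip}$ truncate to $[-2,2]$. The map
$$f\mapsto\lambda\psi-(\lambda-1)\,\mathrm{clip}(Tf)$$
sends the closed convex set $\{|f|\le3\lambda\}\subset L^2$ into itself. It is continuous and compact because $T$ is Hilbert–Schmidt. By Schauder's theorem, it has a fixed point $f$. Set $Q_\lambda\psi=w=\mathrm{clip}(Tf)$, so that $w+(f-w)/\lambda=\psi$.

Now take $p$ from (3) for $f-1$, and recall that $T(f-1)=Tf-1$. The function $w-1$ has the same sign as $Tf-1$ and no larger modulus. Therefore
$$0\ge\int(\psi-1)p\ge\tfrac12\int(w-1)_+-O(\varepsilon\lambda).$$
So $\{w=2\}$ has measure $O(\varepsilon\lambda)$. The same argument applies to $\{w=-2\}$.

Extend $Q_\lambda$ by positive homogeneity. For $|\psi|\le a$, the function $w=Q_\lambda\psi$ then comes with an $f$ satisfying
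$$|f|\le3a\lambda,\qquad w+\frac{f-w}\lambda=\psi,\qquad Tf=w\ \text{ off a set of measure }O(\varepsilon\lambda).$$

*(i)* Apply (6) to the corresponding linear combination of the pairs $(f_j,w_j)$.

*(ii)* Apply (6) to $\pm(f-\psi,\,w-\psi)$ and to $\pm(f-\lambda\psi,\,w)$. In each case the first integral on the right vanishes.

*(iii)* Let $(f,w)$, $(f_1,w_1)$ and $(f_2,w_2)$ be the pairs for $Q_\nu\psi$, $Q_\lambda w$ and $Q_\lambda(\psi-w)$. Apply (6), with both signs, to
$$\lambda(f,w)-\lambda(f_1,w_1)-\nu(f_2,w_2).$$
The first integral on the right vanishes because $f-w=\nu(\psi-w)$.

*(iv)* For a hinge $G(t)=(t-c)_+$, the claim holds with error $O_1(\varepsilon\lambda)$, since $G(u)\ge0$ and $G(u)\ge u-c$.

A general $G$ is an affine function plus $O(a)$ times a probability mixture of hinges. Taking quantiles of the mixing law, the mixture is uniformly within $O(2^{-k})$ of an average of $2^k$ hinges. Move $Q_\lambda$ through this average by halving it $k$ times, a standard device for quasi-linear maps [19]. Each level has total weight one and costs $O_1(\varepsilon\lambda)$. Choose $k=\lceil\log_2(1/\varepsilon)\rceil$. ∎

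**Lemma A.2 (Multiplying a frequency).** *Let $K\ge2$ be even and $Q=Q_\lambda$. Let $e,w$ be complex functions with $|e|=1$ and $|w|\lesssim1$, and put $D=|w-e|$. Then*
$$|Q(e^K)-e^K|\le CK(D+QD)+CK^2|Qw-w|+CK^2\big(Q|w|^2-|w|^2\big)+O_1(K^2\varepsilon\lambda\ell),$$
*where $C$ denotes positive constants that may differ between terms.*

*Proof.* Write $e=\exp(i\varphi)$. Fix a smooth even cutoff $\chi$ that equals $1$ on $[-0.6,0.6]$ and $0$ outside $[-0.8,0.8]$. Define
$$G_1(t)=\chi(t)\cos(K\arccos t),\qquad G_2(t)=\big(1-\chi(\sqrt{1-t^2})\big)\cos(K\arcsin t).$$
Both vanish for $0.8\le|t|\le1$, and we extend them by zero. They satisfy $|G_j'|\lesssim K$ and $|G_j''|\lesssim K^2$. Since $K$ is even,
$$\cos K\varphi=G_1(\cos\varphi)+G_2(\sin\varphi).$$

Apply Lemma A.1(iv) to the convex functions $CK^2t^2\pm G_j(t)$. For real $u$ with $|u|\lesssim1$, this gives
$$|QG_j(u)-G_j(Qu)|\le CK^2\big(Q(u^2)-(Qu)^2\big)+O_1(K^2\varepsilon\lambda\ell).$$
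Use $u=\operatorname{Re}w$ for $G_1$ and $u=\operatorname{Im}w$ for $G_2$. By the Lipschitz bounds, and up to the same error,
$$|Q\cos K\varphi-\cos K\varphi|\le CK\big(D+QD+|Qw-w|\big)+CK^2\big(Q|w|^2-|Qw|^2\big).$$
Rotating $e$ and $w$ by the angle $-\pi/(2K)$ gives the same bound for $\sin K\varphi$. Finally, $|w|^2-|Qw|^2\lesssim|Qw-w|$. ∎

### A.3 Lower bound for $s\ge2$

Let $|\xi|\le\varepsilon^{1/s}$. By (4) and Lemma A.1(ii), $\|Q_2e_\xi-e_\xi\|_1\lesssim\varepsilon$.

**The exponent $d/2-d/s$.** Lemma A.2 with $w=e=e_\xi$ and $\lambda=2$ gives
$$\|Q_2e_{K\xi}-e_{K\xi}\|_1\lesssim K^2\varepsilon\ell .$$
Choose an even $K\asymp(\varepsilon\ell)^{-1/2}$ for which the left side is at most $1/2$ for all such $\xi$. By Lemma A.1(ii), $\|Te_{K\xi}\|_1\gtrsim1$. Then (5) yields
$$\rho'\gtrsim\varepsilon^{d/s}(\varepsilon\ell)^{-d/2}.$$

**The exponent $d-2-d/s$.** We raise the frequency and the resolvent parameter together. Fix an integer $J\ge1$, on which constants may now depend. For even $K$ and $0\le j\le J$, set
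$$\lambda_j=2K^j,\qquad w_j=Q_{\lambda_j}e_{K^j\xi},\qquad D_j=|w_j-e_{K^j\xi}|,\qquad v_j=|w_j|^2-1 .$$
Note that $|v_j|\lesssim D_j$.

Fix $j<J$ and write $Q=Q_{\lambda_{j+1}}$. Lemma A.1(iii) gives
$$|Qw_j-w_j|\le2K^{-1}QD_j+O_1(\varepsilon K^{j+1}).$$
Substituting into Lemma A.2,
$$D_{j+1}\le CK(D_j+QD_j)+CK^2(Qv_j-v_j)+O_1(\varepsilon\ell K^{j+3}). \tag{7}$$

Integrating (7) directly loses a factor $K^2$ per step. To lose only $K$, we use the functional $\mathcal I(v)=\int Q_2v$, which is nearly invariant under $Q$. Indeed, Lemma A.1(iii) with $\nu=\lambda_{j+1}$ and $\lambda=2$ shows that, for $|v|\lesssim1$,
$$|\mathcal I(Qv)-\mathcal I(v)|\lesssim K^{-j-1}\|v\|_1+\varepsilon K^{j+1}. \tag{8}$$

Put $x_j=\mathcal I(D_j)_+$ and $y_j=K^{-j}\|D_j\|_1$. Apply $\mathcal I$ to (7), and use (8) for $D_j$ and $v_j$. Separately, integrate (7). This gives
$$x_{j+1}\lesssim K(x_j+y_j)+\varepsilon\ell K^{j+3},\qquad y_{j+1}\lesssim Ky_j+\varepsilon\ell K^2 .$$
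Since $x_0+y_0\lesssim\varepsilon$, induction yields $x_J\lesssim\varepsilon\ell K^{J+2}$.

Choose an even $K\asymp(\varepsilon\ell)^{-1/(J+2)}$ so that $x_J\le1/2$ for all $|\xi|\le\varepsilon^{1/s}$. Applying $\mathcal I$ to $1\le D_J+|w_J|$ shows that $\|w_J\|_1\gtrsim1$. Since $\varepsilon\lambda_J\to0$, Lemma A.1(ii) gives $\|Te_{K^J\xi}\|_1\gtrsim K^{-J}$. By (5),
$$\rho'\gtrsim(K^J\varepsilon^{1/s})^dK^{-2J}\asymp\varepsilon^{d/s}(\varepsilon\ell)^{-(d-2)J/(J+2)}.$$
As $J$ is arbitrary, the two bounds together give $\rho\ge\varepsilon^{-\kappa+o(1)}$.

### A.4 Lower bound for $1<s\le2$

**Lemma A.3.** *Let $1<s\le2$. There is $c>0$ such that $\|Te_{N\xi}\|_1\gtrsim N^{-2}$ for all $|\xi|\le1$ and all integers $1\le N\le\varepsilon^{-c}$.*

With (5), the lemma gives
$$\rho'\gtrsim\int_{|\xi|\le\varepsilon^{-c}/2}(1+|\xi|)^{-4}\,d\xi .$$
This has order $\ell$ for $d=4$ and order $\varepsilon^{-c(d-4)}$ for $d\ge5$.

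*Proof.* We choose constants $R,M\ge2$ in Step 3. Put $\lambda=2MN^2$ and $Q=Q_\lambda$. Let $L$ be the smallest power of two with $L^{s-1}\ge\lambda$.

Call a function *negligible* if its $L^1$ norm is at most $C'N^{C'}\varepsilon^{c'}$, for positive constants depending on $s,d,R,M$. Write $\preceq$ for a pointwise inequality up to a negligible function. Such inequalities may be multiplied by nonnegative polynomially bounded factors and summed polynomially many times, where polynomial refers to $N$. By Lemma A.1(i), applying $Q$ or $Q_2$ preserves them when both sides are polynomially bounded. At the end we choose $c$ so small that all negligible terms have norm $o(1)$.

*Freezing coefficients.* Suppose that $\sum_{j=1}^qc_j(x)\psi_j(x')\ge0$ for all $x,x'$, where $q$ is fixed and all functions are polynomially bounded. We claim that
$$0\preceq\sum_jc_j\,Q\psi_j .$$
Normalize all functions to be bounded by one. Take an $\eta$-net of size $O(\eta^{-q})$ inside the set of vectors $(c_j(x))_j$, and apply Lemma A.1(i) at each net point. The total error is $O_1(\eta+\eta^{-q}\varepsilon\lambda)$, which is negligible for $\eta=\varepsilon^{1/(q+1)}$.

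*Test functions.* Write $z=\xi\cdot x/h$, $E_t=\exp(itz)$ and $Z=LE_{1/L}$. For integers $0\le y\le2\pi L$, define
$$F_y=\big(1+|Z-L\exp(iy/L)|^2\big)^{1/2}.$$
The sets $\{F_y\le2\}$ cover the cube. With $t$ ranging over $1,\frac12,\frac14,\dots,\frac1L$, put
$$\alpha=1-\operatorname{Re}(\bar E_1\,QE_1),\qquad D=|QZ-Z|,\qquad B=1+\sum_tt^{-1}|Q_2E_t-E_t| .$$
Here $\alpha$ plays the role of the squared step size of $Q$, and $D$ that of its drift. Freezing gives $0\preceq\alpha$. By (4), Lemma A.1(ii) and $s>1$,
$$\|D\|_1\lesssim L^{1-s}+L\varepsilon\lambda\lesssim1/\lambda,\qquad \|B\|_1\lesssim1+\sum_tt^{s-1}+L\varepsilon\lesssim1. \tag{9}$$
For small $c$ and $\varepsilon$, the constants in (9) do not depend on $R$ or $M$.

*Step 1: convexity.* The function $\Phi(u)=\sqrt{1+|u|^2}$ on $\mathbb R^2$ is 1-Lipschitz and has Hessian at least $\Phi^{-3}I$. So there is $c_R>0$ such that
$$\Phi(u')\ge\Phi(u)+\nabla\Phi(u)\cdot(u'-u)+2c_R\min\{1,|u'-u|^2\}\,\mathbf 1\{\Phi(u)\le R\}.$$
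Since $L$ is an integer, $|E_1(x')-E_1(x)|\le|Z(x')-Z(x)|$. Hence
$$1-\operatorname{Re}\big(\bar E_1(x)E_1(x')\big)\le2\min\{1,|Z(x')-Z(x)|^2\}.$$
Combining these two inequalities and freezing gives
$$c_R\,\alpha\,\mathbf 1\{F_y\le R\}\preceq QF_y-F_y+D. \tag{10}$$

*Step 2: the increase of $F_y$ is small on average.* Let $u=QF_y$, so that $0\preceq u$. By Lemma A.1(iii),
$$Q_2(u-F_y)\preceq\frac2\lambda(Q_2u-u)\preceq\frac2\lambda\big(Q_2(u-F_y)+Q_2F_y\big).$$
Since $\lambda\ge4$ and $0\preceq Q_2F_y$,
$$Q_2(QF_y-F_y)\preceq\frac4\lambda\,Q_2F_y. \tag{11}$$

Next, with $\Delta=z-y$, we have
$$F_y\lesssim1+\sum_tt^{-1}(1-\cos t\Delta).$$
Indeed, both sides are $2\pi L$-periodic in $\Delta$, and $F_y\le1+|\Delta|$. If $1\le|\Delta|\le\pi L$, then some $t$ in the sum has $t|\Delta|\in[1,\pi]$, and its term is $\gtrsim|\Delta|$.

On $\{F_y\le2\}$ we have $1-\cos t\Delta\lesssim t^2$, because $tL$ is an integer. Applying $Q_2$ to the last display therefore gives
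$$Q_2F_y\preceq CB\qquad\text{on }\{F_y\le2\}. \tag{12}$$

*Step 3: steps are short on a set of constant measure.* Let $\Omega=\{\alpha\le M/\lambda\}$. Pointwise,
$$1\le\mathbf 1_\Omega+\frac{F_y}R+\frac\lambda M\,\alpha_+\mathbf 1\{F_y\le R\}.$$
Insert (10), apply $Q_2$, and use (11) and (12). On $\{F_y\le2\}$, this gives
$$1\preceq Q_2\mathbf 1_\Omega+\frac{CB}R+\frac{CB+\lambda Q_2D}{Mc_R}.$$
The right side does not involve $y$, and there are $O(L)$ values of $y$. So the inequality holds on the whole cube. Integrating and using (9),
$$1\le2|\Omega|+\frac CR+\frac C{Mc_R}+o(1),$$
with $C$ independent of $R$ and $M$. Choose $R$, and then $M$, large enough that $|\Omega|\ge1/4$.

*Step 4: high frequencies survive.* Freezing the inequality $1-\cos N\theta\le N^2(1-\cos\theta)$, with $\theta=z(x')-z(x)$, gives
$$1-\operatorname{Re}(\bar E_N\,QE_N)\preceq N^2\alpha .$$
The right side is at most $1/2$ on $\Omega$. Hence $\|QE_N\|_1\ge1/8-o(1)$. Lemma A.1(ii) now gives $\|TE_N\|_1\gtrsim1/\lambda\asymp N^{-2}$. ∎

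### A.5 Upper bound for the series learner

Let $\mathcal L=\sum_l\partial_l\,x_l(1-x_l)\,\partial_l$, so that $\mathcal L\phi_k=-\Lambda_k\phi_k$. Write the learner (1) as $\sum_ka_k\hat c_k\phi_k$, and put $c_k=\int\tau\phi_k$. Each $\hat c_k$ is unbiased for $c_k$ and has variance at most $4/n$.

**Variance.** For $h\le1$, the integrated variance is at most
$$\frac4n\sum_ka_k^2\lesssim\frac v{nh^d},\qquad v=\int_1^{\varepsilon^{-1/2}}r^{d-5}\,dr .$$
The factor $v$ has order $1$ for $d\le3$, order $\ell$ for $d=4$, and order $\varepsilon^{-(d-4)/2}$ for $d\ge5$.

**Bias.** By Jackson's theorem [20], a function with $\|\tau\|_{C^s}\le1$ is uniformly within $O(K^{-s})$ of a polynomial of degree at most $K$ in each variable. Thus $\sum_{\Lambda_k>K^2}c_k^2\lesssim K^{-2s}$ for all $K>0$. Also,
$$0\le1-a_k\le\min\{1,h^2\Lambda_k\}\,\mathbf 1\{h^2\Lambda_k>\varepsilon\}.$$
For $s\ne2$, summing over dyadic shells bounds the squared bias by $O(h^{2s}\varepsilon^{-(s-2)_+})$. For $s=2$, it is at most $h^4\|\mathcal L\tau\|_2^2\lesssim h^4$.

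Choose $h^{2s+d}=v\,\varepsilon^{(s-2)_+}/n$. The resulting PEHE corresponds to a price of order at most
$$v\,\varepsilon^{-d(1/2-1/s)_+}. \tag{13}$$

**Safety.** Now let $|\tau|\le1$ be arbitrary, and put $g=\sum_kr_kc_k\phi_k$. For every nondecreasing Lipschitz function $\sigma$,
$$\int\tau\,\sigma(g)\ge\int g\,\sigma(g). \tag{14}$$
For polynomial $\tau$ and smooth $\sigma$, we have $\tau-g=-h^2\mathcal Lg$. Integration by parts shows that the difference of the two sides is
$$h^2\sum_l\int x_l(1-x_l)\,\sigma'(g)(\partial_lg)^2\ge0 .$$
The general case follows by approximation.

Our choice of $h$ gives $1/(nh^d)\le\varepsilon^{-O(1)}n^{-2s/(2s+d)}$. So, for large $C_0$,
$$\mathbb E\|\tilde g+U-g\|_2^2\lesssim\varepsilon^4+\frac1{n(h\varepsilon)^d}\lesssim\varepsilon^4,\qquad \mathbb E\|\hat\tau-\mathbb E\hat\tau\|_2^2\lesssim\varepsilon^4 .$$
Since $|a_k-r_k|\le\varepsilon$, also $\|\mathbb E\hat\tau-g\|_2\le\varepsilon$. Thus the second condition of Definition 3.1 holds with $O(\varepsilon)$.

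Finally, let $\sigma(t)=\mathbb P(U<t)$. It is $1/\varepsilon$-Lipschitz and satisfies $t\sigma(t)\ge0$. By (14),
$$\mathbb E\,V(\mathbf 1\{\tilde g>0\})\ge\int\tau\,\sigma(g)-O(\varepsilon)\ge-O(\varepsilon).$$
Running the learner with a small constant multiple of $\varepsilon$ makes it $\varepsilon$-safe.

### A.6 Proof of Proposition 4.3

Identify cellwise constant functions with vectors, using the $L^2$ inner product. Let $n_j$ be the cell counts and $\mathsf D=\operatorname{diag}(m^dn_j/n)$. Let $\bar\Gamma$ contain the cell means, with zero in empty cells. Let $\mathsf L$ be the weighted graph Laplacian. The normal equation for (2) is
$$(\mathsf D+h^2\mathsf L)\hat\tau=\mathsf D\bar\Gamma .$$
The matrix on the left is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Therefore $\mathsf H=(\mathsf D+h^2\mathsf L)^{-1}\mathsf D$ is a stochastic matrix, and $\|\hat\tau\|_\infty\lesssim1$.

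We use two facts about $\mathsf L$.

- If $q$ samples a function $\psi$ at the cell centres, then $\|\mathsf Lq\|_\infty\lesssim\|\psi\|_{C^2}$. This holds because the weights are at most $m^2$, and consecutive weights (including the zero boundary weights) differ by at most $m$.
- Its eigenvalues are $\Lambda_k$ for $k\in\{0,\dots,m-1\}^d$. In one dimension, $\mathsf L$ maps the vector $(j^r)_j$ to $r(r+1)(j^r)_j$ plus lower powers. The general case is a tensor sum.

**Regret.** For cellwise constant policies $q$, let $\hat V(q)=\langle\mathsf D\bar\Gamma,q\rangle$. Summing the errors of the cells gives
$$\mathbb E\sup_q|\hat V(q)-V(q)|\lesssim\sqrt{m^d/n}+\|\beta\|_2 .$$
By the normal equation,
$$\hat V(q)=\langle\mathsf D\hat\tau,q\rangle+h^2\langle\hat\tau,\mathsf Lq\rangle .$$
The policy $\hat\pi=\mathbf 1\{\hat\tau>0\}$ maximizes the first term. It makes the second nonnegative, since $(\hat\tau_j-\hat\tau_{j'})(\hat\pi_j-\hat\pi_{j'})\ge0$ on every edge. Hence, for every $q$,
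$$\hat V(\hat\pi)\ge\hat V(q)-Ch^2\|\mathsf Lq\|_1 .$$

Given $\pi=\mathbf 1_G\in\Pi_S$, let $q$ sample a mollification of $\mathbf 1_G$ at scale $h$. Outside an $O(h)$-neighbourhood of $\partial G$, we have $q=\pi$ and $\mathsf Lq=0$. Inside it, $|\mathsf Lq|\lesssim h^{-2}$. Thus $\|q-\pi\|_1+h^2\|\mathsf Lq\|_1\lesssim Sh$, which proves the regret bound.

**Estimation.** By Chernoff's bound, the diagonal entries of $\mathsf D$ lie between positive constants, except with probability at most $2m^d\exp(-cn/m^d)$. The exceptional event contributes less than any power of $1/n$, because $\hat\tau$ is bounded. Outside it, $\mathsf H$ and $(\mathsf D+h^2\mathsf L)^{-1}$ have bounded operator norms.

Extension and mollification give $\tau_h$ with $\|\tau_h-\tau\|_\infty\lesssim h^s$ and $\|\tau_h\|_{C^2}\lesssim h^{s-2}$. Let $q$ sample $\tau_h$. Then
$$\|q-\tau\|_\infty\lesssim h^s+m^{-\min(s,1)}\lesssim h^s,\qquad \|\mathsf Hq-q\|_2=h^2\|(\mathsf D+h^2\mathsf L)^{-1}\mathsf Lq\|_2\lesssim h^s .$$
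Given the covariates, the squared bias is therefore $O(h^{2s}+n^{-1}\sum_i\beta(X_i)^2)$. The integrated variance is at most a constant times
$$\frac1n\operatorname{tr}(\mathsf D+h^2\mathsf L)^{-2}\lesssim\frac1n\sum_{k\in\{0,\dots,m-1\}^d}(1+h^2\Lambda_k)^{-2}\lesssim\frac1{nh^d}.$$
The last step holds if $d\le3$. It also holds if $s\le1$, since then $m\lesssim1/h$. This proves the estimation bound.

**Concentration.** In the model $\mathcal P$, let $\bar\tau$ contain the population cell means, and put $g=(I+h^2\mathsf L)^{-1}\bar\tau$. Then
$$(I+h^2\mathsf L)(\hat\tau-g)=(\mathsf D\bar\Gamma-\bar\tau)-(\mathsf D-I)\hat\tau .$$
Each entry on the right has second moment $O(m^d/n)$. Since $g$ is deterministic, $\mathbb E\|\hat\tau-\mathbb E\hat\tau\|_1\lesssim\sqrt{m^d/n}$. With the regret bound for $S=0$, this proves safety. ∎

### A.7 Proofs of Theorems 4.1 and 4.2

**Theorem 4.2.** The lower bound for (a) is in Appendix A.1, that for (c) in Appendix A.3, and those for (b) and (d) in Appendix A.4.

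The upper bound in (a) follows from Proposition 4.3, whose learner is $\varepsilon$-safe when $n\ge\varepsilon^{-C_0}$ and $C_0$ is large. The other upper bounds follow from (13), using
$$d\Big(\frac12-\frac1s\Big)+\frac{(d-4)_+}2=\kappa .\qquad∎$$

**Theorem 4.1.** Part (a) follows from Proposition 4.3.

Suppose that (b) fails. Then the worst-case harm tends to zero along a subsequence. By assumption, so do the retargeting error and the fluctuations. For each fixed $\varepsilon>0$, the learner is therefore $\varepsilon$-safe for all large $n$ in this subsequence.

Rate-optimality then gives $\rho(n,\varepsilon)\le C$ for these $n$, with $C$ independent of $\varepsilon$. But for $s>s^*(d)$, the lower bound in Theorem 4.2 tends to infinity as $\varepsilon\to0$. This is a contradiction. ∎
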